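\documentclass[12pt,authoryear]{elsarticle}
\usepackage{amsthm,amssymb,amsmath}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\mcF}{\mathcal{F}}
\newcommand{\mcG}{\mathcal{G}}
\newcommand{\mcH}{\mathcal{H}}
\newcommand{\hM}{\widehat{M}}
\newcommand{\hU}{\widehat{U}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\begin{frontmatter}
\title{\textbf{The long-run value of seeing the latent state in affine latent alpha models}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Casgrain and Jaimungal find the optimal strategy of a trader who faces linear price impact and learns a latent Markov chain from prices. We ask how far it can be improved by observing the chain. We consider long horizons, a positive inventory penalty, and a drift equal to a function of the latent state minus a fixed nonnegative multiple of the price. Performance is measured by regret against perfect hindsight. With $J$ latent states, the learner's regret is at most $J$ times that of a trader who sees the state, and the best possible factor is $(\frac12+o(1))J$ as $J\to\infty$. Over reversible chains of all sizes the best factor is exactly $2$. Over sums of any number of independent $J$-state factors it is $(2+o(1))J$. In the last two cases a moving average that ignores the latent dynamics achieves the guarantee. The main tool is an asymptotically sharp bound on the volatility of the filter of a finite Markov chain, which does not depend on how the chain is observed. If the drift may depend on time, no finite factor exists, even with two states.
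\end{abstract}
\end{frontmatter}

\section{Introduction}

Hindsight, as the saying goes, is twenty-twenty. At the end of a trading period an investor can compute what she should have done, and how far short she fell. Part of this shortfall arises because she did not know which regime the market was in, and better signals could remove it. The rest comes from events that had not yet happened. Before she pays for better signals, she would like to know how large the first part can be relative to the second.

This paper answers that question for an affine class of the latent alpha models of \citet{CJ19}. In their work a hidden Markov chain drives the midprice, and the trader filters it from prices. Their strategy is optimal given her information, so within the model it can be improved only by giving her more. We compare her with an informed trader who observes the chain. For drifts of the form $\mu(\Theta_t)-\kappa F_t$, which include both numerical examples of \citet{CJ19}, we determine the worst long-run ratio of the two traders' regrets against hindsight:
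\begin{center}
\begin{tabular}{ll}
\hline
latent process & worst ratio\\
\hline
any chain with $J$ states & $(\frac12+o(1))\,J$, and never above $J$\\
any reversible chain & $2$\\
any sum of independent $J$-state factors & $(2+o(1))\,J$\\
\hline
\end{tabular}
\end{center}
Here $o(1)$ refers to $J\to\infty$. The ratios do not depend on the switching rates, the size of the alpha, the noise level or the trading costs.

Earlier works on trading a signal under price impact include \citet{GP13}, \citet{CJ16} and \citet{LN19}, who take the signal to be visible, and \citet{BSV17}, who express the cost of tracking a target through the quadratic variation of its forecast. The value of information has been computed in Gaussian models by \citet{Bre06}, who studies an unobserved drift without frictions, and by \citet{BDR22}, who study a trader with price impact and a short view of the future. \citet{Wes88} shows that revisions of a present-value forecast have larger variance under coarser information. Our bounds reverse his inequality when the finer information is a finite Markov state.

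Two recent papers are related to ours. \citet{Sme26} identifies the loss from lacking foresight of a stationary signal with a mean-square forecast error, and evaluates it for Gaussian signals. Our reduction in Section~\ref{sec:reduce} is of the same kind and is not the new part of this paper. \citet{PN26} obtain constant-factor comparisons between window rules and the Bayes filter for detecting two regimes. Those comparisons are between two uninformed rules. We know of no earlier bound on the ratio of the learner's regret to the informed trader's that is uniform over latent chains.

Our approach has two main ingredients: (i) an inequality showing that the martingale part of a filter has at most $(\frac12+o(1))J$ times the variance of the martingale part of the quantity being filtered; and (ii) cyclic latent chains for which this inequality, and the regret bounds that follow from it, are asymptotically tight.

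The paper is organized as follows. Section~\ref{sec:model} sets out the model and defines regret. Section~\ref{sec:reduce} turns regret into a forecast error. Section~\ref{sec:filter} states the inequality for filters, and Section~\ref{sec:main} states the main results. Section~\ref{sec:ex} gives the examples behind the lower bounds, and shows that no bound survives if the drift depends on time. Proofs are in the appendices.

\section{The Model}\label{sec:model}

We work on a probability space with a filtration $\mcG=(\mcG_t)_{t\ge0}$ satisfying the usual conditions. The latent process $\Theta$ is a $\mcG$--Markov chain with $J$ states, generator $C$ and an arbitrary initial law. We do not assume irreducibility. Functions on the state space are identified with vectors in $\R^J$.

The law of $\Theta_t$ converges exponentially fast to an invariant law $p$. We write
\[
q_{ij}=p_iC_{ij}\ \ (i\ne j),\qquad D(f)=\sum_{i\ne j}q_{ij}\,|f_j-f_i|^2,\qquad \|f\|_1=\sum_ip_i|f_i|,
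\]
and set $q_{ii}=0$. The chain is \emph{reversible} if $q_{ij}=q_{ji}$ for all $i,j$. The martingale $M^f_t=f(\Theta_t)-f(\Theta_0)-\int_0^tCf(\Theta_u)\,du$ satisfies $\E(M^f_T)^2=TD(f)+O(1)$. Terms written $O(1)$ or $o(T)$ as $T\to\infty$ may depend on the model.

\subsection{Asset Midprice Dynamics}

In an \emph{affine model}, the unaffected midprice starts at a constant and satisfies
\begin{equation}\label{eq:F}
dF_t=\big(\mu(\Theta_t)-\kappa F_t\big)\,dt+dU_t,
\end{equation}
where $\mu\in\R^J$ and $\kappa\ge0$. The noise $U$ is c\`adl\`ag and $\mcG$--adapted, with $U_0=0$. We assume that it is a martingale given the path of $\Theta$, that is, for the filtration $\mcG_t\vee\sigma(\Theta_u:u\ge0)$, and that $\E(U_u-U_t)^2\le\mathrm{const}\cdot(u-t)$ for $u\ge t$. The augmented filtration generated by $F$ is denoted $\mcF$.

The noise may diffuse and jump, and its activity may depend on the state and on the past. The mean-reverting diffusion in \citet[Section 6.1]{CJ19} is affine. So is their pure-jump example (Section 6.2): its drift is proportional to the gap between the latent level and the price, and its jump intensities are bounded in mean. The model they calibrate lets the mean-reversion rate depend on the state, and is not affine.

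\subsection{Objective Criterion and Regret}

Trading at rate $\nu$ gives inventory $Q_t=Q_0+\int_0^t\nu_u\,du$, midprice $S_t=F_t+\beta(Q_t-Q_0)$ and cash $X_t=X_0-\int_0^t\nu_u(S_u+a\nu_u)\,du$. As in \citet{CJ19}, the payoff is
\[
\Pi_T(\nu)=X_T+Q_T(S_T-\alpha Q_T)-\phi\int_0^TQ_t^2\,dt .
\]
Throughout, $a>0$, $\phi>0$ and $0\le\beta/2\le\alpha<\infty$ are fixed, and $\gamma=\sqrt{\phi/a}$. The \emph{regret} of a strategy is its expected shortfall from the best trades on the realized price path,
\[
R_T(\nu)=\E\Big[\sup_{\nu'\in L^2[0,T]}\Pi_T(\nu')-\Pi_T(\nu)\Big].
\]
For a filtration $\mcF\subseteq\mcH\subseteq\mcG$, let $R^{\mcH}_T$ be the least regret over $\mcH$--predictable $\nu$ with $\E\int_0^T\nu_t^2\,dt<\infty$. The \emph{learner} has regret $R^\mcF_T$ and the \emph{informed trader} has regret $R^\mcG_T$. Their difference is the gain in expected payoff from seeing the state.

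The \emph{regret ratio} of a class of models is the infimum of the constants $c$ such that every model in the class satisfies
\[
R^\mcF_T\le c\,R^\mcG_T+o(T).
\]

\section{Reducing Regret to a Forecast Error}\label{sec:reduce}

Let $\rho(s)=\cosh\gamma s+\frac{\alpha-\beta/2}{a\gamma}\sinh\gamma s$, and put
\[
k_t=\frac{\rho'(T-t)}{\rho(T-t)},\qquad Y^T_t=\int_t^T\frac{\rho(T-u)}{\rho(T-t)}\,dF_u .
\]
To remove the mean reversion and the horizon, define
\[
Z_t=F_t-F_0+\kappa\int_0^tF_u\,du,\qquad Y_t=\int_t^\infty e^{-\gamma(u-t)}\,dZ_u .
\]
The process $Z$ is observable and $dZ_t=\mu(\Theta_t)\,dt+dU_t$. The informed forecast of $Y_t$ is $g(\Theta_t)$, where $g=(\gamma-C)^{-1}\mu$. Writing $\pi_t(f)=\E[f(\Theta_t)\,|\,\mcF_t]$, we have the usual $\mcF$--martingales
\[
\hM^f_t=\pi_t(f)-\pi_0(f)-\int_0^t\pi_u(Cf)\,du,\qquad \hU_t=Z_t-\int_0^t\pi_u(\mu)\,du .
\]

\begin{proposition}\label{prop:reduce}
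Consider an affine model, and let $K=\gamma^2/(4a(\gamma+\kappa)^2)$.
\begin{enumerate}
\item[(i)] Every square-integrable strategy satisfies
\[
R_T(\nu)=\frac1{4a}\int_0^T\E\big(Y^T_t-2a(\nu_t+k_tQ_t)\big)^2dt .
\]
\item[(ii)] We have $R^\mcH_T=K\int_0^T\E\Var(Y_t\,|\,\mcH_t)\,dt+O(1)$. If $y$ is predictable and bounded in $L^2$, then the strategy
\begin{equation}\label{eq:rule}
\nu_t=-k_tQ_t+\frac{\gamma\,y_t-\kappa F_{t-}}{2a(\gamma+\kappa)}
\end{equation}
has regret $K\int_0^T\E(Y_t-y_t)^2dt+O(1)$.
\item[(iii)] We have $\E\hU_T^2=\E U_T^2$, and
\begin{align}
R^\mcG_T&=\frac K{2\gamma}\big(TD(g)+\E U_T^2\big)+O(1),\label{eq:RG}\\
R^\mcF_T&=\frac K{2\gamma}\,\E\big(\hM^g_T+\hU_T\big)^2+O(1).\label{eq:RF}
\end{align}
\end{enumerate}
\end{proposition}
\begin{proof} See \ref{app:reduce}. \end{proof}

By (i), the learner trades at the rate $-k_tQ_t+\E[Y^T_t\,|\,\mcF_{t-}]/(2a)$, which is the strategy of \citet{CJ19}. By (iii), each trader's regret is proportional to the variance of her forecast revisions. It remains to compare $\hM^g$ with $M^g$.

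\section{Filtering}\label{sec:filter}

A filter can be much more volatile than the process it tracks, because many small unobserved moves may be discovered at once. The next theorem limits this effect. Let $L_J=2e\log(eJ)$ and
\begin{equation}\label{eq:Lambda}
\Lambda_J=\min\left\{J-1,\ \min_{n\in\{1,2,\dots\}}\left(\sqrt{\tfrac J2\big(1+\tfrac1n\big)}+\sqrt{8nL_J}\right)^{2}\right\}.
\end{equation}
This is nondecreasing in $J$. Taking $n=\lceil(J/L_J)^{1/3}\rceil$ shows that
\[
\Lambda_J=\tfrac12J+O\big(J^{2/3}\log^{1/3}J\big).
\]

\begin{theorem}\label{th:filter}
Let $\Theta$ be a $\mcG$--Markov chain with $J$ states, and let $\hM^f$ be defined from any subfiltration $\mcF\subseteq\mcG$. Then, for every $f\in\R^J$,
\[
\limsup_{T\to\infty}\frac1T\,\E\big(\hM^f_T\big)^2\le\Lambda_J\,D(f).
\]
\end{theorem}
\begin{proof} See \ref{app:filter}. \end{proof}

The bound $J-1$ comes from cutting $f$ into indicators of its level sets. Two further facts halve it. First, the posterior cannot put substantial mass on many disjoint groups of states at once, so most blocks of consecutive levels act as a single step. Second, the chain must cross each block in both directions, and the Markov property forces the two directions to share its states between them. The second term in \eqref{eq:Lambda} serves to identify the asymptotic constant. For moderate $J$ the minimum is $J-1$.

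\section{The Value of the Latent State}\label{sec:main}

\subsection{General Chains}

\begin{theorem}\label{th:general}
For $J\ge2$, the regret ratio $c_J$ of the class of affine models with $J$ latent states satisfies
\[
\frac2J\Big\lfloor\frac{J^2}4\Big\rfloor\ \le\ c_J\ \le\ 1+\Lambda_J\ \le\ J .
\]
In particular, $c_J=\frac12J+O(J^{2/3}\log^{1/3}J)$.
\end{theorem}
\begin{proof}
By Theorem~\ref{th:filter}, Proposition~\ref{prop:reduce}(iii) and the Cauchy--Schwarz inequality,
\begin{align*}
\E\big(\hM^g_T+\hU_T\big)^2&\le\Big(\sqrt{\Lambda_JTD(g)}+\sqrt{\E U_T^2}\Big)^2+o(T)\\
&\le(1+\Lambda_J)\big(TD(g)+\E U_T^2\big)+o(T).
\end{align*}
The upper bound follows from \eqref{eq:RG} and \eqref{eq:RF}. The lower bound is Proposition~\ref{prop:warning} below with $n=\lfloor J/2\rfloor$.
\end{proof}

The same argument shows that $\Lambda_J$ in Theorem~\ref{th:filter} cannot be replaced by anything smaller than $c_J-1$. Its leading term is therefore optimal too.

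\subsection{Reversible Chains}

Let $\nu^{\mathrm{MA}}$ be the strategy \eqref{eq:rule} with $y_t=P_{t-}$, where
\[
P_t=\int_0^te^{-\gamma(t-u)}\,dZ_u .
\]
This moving average rule uses $\kappa$ and the parameters of the objective. It does not use $J$, $C$, $\mu$ or the law of the noise.

\begin{theorem}\label{th:rev}
In every affine model with a reversible latent chain,
\[
R^\mcF_T\le R_T(\nu^{\mathrm{MA}})=2R^\mcG_T+O(1).
\]
The regret ratio of the class of all such models, with any finite number of states, equals $2$.
\end{theorem}
\begin{proof} See \ref{app:MA}. \end{proof}

Thus, in a reversible affine model, no additional information contained in $\mcG$ removes more than half of the learner's long-run regret. Both numerical examples of \citet{CJ19} are reversible. The reason for the factor is that, given the present state, the past of the chain is an independent copy of its future. \citet{CH67} use an independent copy in the same way to bound the risk of nearest neighbour rules.

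\subsection{Multiple Latent Factors}

We say that an affine model has \emph{$J$-state factors} if $\Theta=(\Theta^1,\dots,\Theta^m)$, where the components are independent chains with at most $J$ states each, and $\mu(\Theta)=\sum_l\mu^l(\Theta^l)$. The number $m$ is arbitrary.

\begin{theorem}\label{th:factors}
Let $J\ge2$. In every affine model with $J$-state factors,
\[
R^\mcF_T\le R_T(\nu^{\mathrm{MA}})\le\big(4\Lambda_J+4\sqrt{\Lambda_J}+2\big)R^\mcG_T+O(1).
\]
The regret ratio of this class is at least $2J-5$. Hence it equals $2J+O(J^{2/3}\log^{1/3}J)$.
\end{theorem}
\begin{proof} See \ref{app:MA}. \end{proof}

Although the joint chain may have $J^m$ states, allowing arbitrarily many factors multiplies the worst ratio only by $4+o(1)$. Over this class, optimal filtering has the same guarantee as the moving average, to leading order in $J$.

\section{Examples}\label{sec:ex}

In this section $\kappa=0$, the noise is $U=\sigma W$ for a Brownian motion $W$ independent of $\Theta$, and $\mcG$ is generated by $(\Theta,W)$. All three examples are models of the type considered by \citet{CJ19}.

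\subsection{Regime Changes with Advance Warning}

Let $J=n+n'$ with $n,n'\ge1$. The chain starts at $0$ and moves around the cycle $0\to1\to\dots\to J-1\to0$. It leaves the \emph{resting states} $0$ and $n$ at rate $\varepsilon$. It leaves the \emph{warning states} $i$ (for $1\le i<n$) and $n+i$ (for $1\le i<n'$) at rate $\gamma i$. Set $\mu_i=0$ for $i<n$, $\mu_i=\gamma$ for $i\ge n$, and $\sigma=\varepsilon$.

\begin{proposition}\label{prop:warning}
In this model,
\[
\liminf_{\varepsilon\downarrow0}\ \liminf_{T\to\infty}\frac{R^\mcF_T}{R^\mcG_T}\ge\frac{2nn'}{J}.
\]
\end{proposition}
\begin{proof} See \ref{app:ex}. \end{proof}

The alpha takes only two values, and the bound holds even if the learner observes it exactly. What she lacks is notice of its changes. The informed trader receives that notice in small instalments and builds her position gradually.

\subsection{Many Cyclic Factors}

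Consider a cycle on $\{0,\dots,2n-1\}$ that leaves $0$ and $n$ at rate $\varepsilon$, and every other state at rate $\lambda$. For this single factor, put $g_i=\min(i,2n-i)/n$ and $\mu=(\gamma-C)g$. Take $m$ independent stationary copies and, for a fixed $x>0$, let
\[
dF_t=\frac1{\sqrt m}\sum_{l=1}^m\big(\mu(\Theta^l_t)-p\cdot\mu\big)\,dt+\sigma\,dW_t,\qquad\sigma^2=\frac{x\varepsilon}n .
\]

\begin{proposition}\label{prop:many}
In this model,
\[
\liminf_{\varepsilon\downarrow0}\ \liminf_{\lambda\to\infty}\ \liminf_{m\to\infty}\ \liminf_{T\to\infty}\frac{R^\mcF_T}{R^\mcG_T}\ge\frac{\big(\sqrt n+\sqrt{n-1+x}\big)^2}{1+x}.
\]
\end{proposition}
\begin{proof} See \ref{app:ex}. \end{proof}

Superposition makes the price nearly Gaussian, so the learner can no longer recognize the switches of any one factor.

\subsection{Scheduled Announcements}

Let $\ell\ge4$, and let $\Theta\in\{-1,1\}$ be stationary and switch at rate $1/\ell$. In place of \eqref{eq:F}, take
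\[
dF_t=\psi(t)\,\Theta_t\,dt+\ell^{-1}dW_t,
\]
where $\psi$ is the indicator of $\bigcup_{j\ge0}[j\ell,j\ell+1]$.

\begin{proposition}\label{prop:time}
In this model, $\liminf_{T\to\infty}R^\mcF_T/R^\mcG_T\ge c\,\ell$, where $c>0$ depends only on $\gamma$.
\end{proposition}
\begin{proof} See \ref{app:ex}. \end{proof}

The full model class of \citet{CJ19} therefore has an infinite regret ratio, even for reversible chains with two states. Some restriction on the drift is needed in Section~\ref{sec:main}.

\section{Conclusion}

For affine latent alpha models over long horizons, we found how far the optimal learning strategy can be improved by revealing the latent state. The largest factor by which regret can fall is asymptotic to $J/2$ for one chain with $J$ states, is asymptotic to $2J$ for many such factors, and equals $2$ for reversible chains.

Several questions remain open. We do not know $c_J$ exactly for any $J\ge2$, or whether $c_J-J/2$ is bounded. Our bounds do not control the initial cost of learning, which is absorbed in the error terms. We also do not know whether the ratio stays finite when the mean-reversion rate depends on the state.

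\appendix

\section{Proof of Proposition~\ref{prop:reduce}}\label{app:reduce}

\textbf{Part (i).} Integration by parts gives, on each path,
\[
\Pi_T(\nu)=\mathrm{const}+\int_0^TQ_t\,dF_t-\int_0^T(a\nu_t^2+\phi Q_t^2)\,dt-(\alpha-\tfrac\beta2)Q_T^2 .
\]
Let $\eta=\nu+kQ$. Because $k'=k^2-\gamma^2$, we have $a\nu^2+\phi Q^2=a\eta^2-(akQ^2)'$. Moreover, $ak_T=\alpha-\beta/2$. With $w(t,u)=\rho(T-u)/\rho(T-t)$,
\[
Q_u=w(0,u)Q_0+\int_0^uw(t,u)\,\eta_t\,dt .
\]
Hence, up to terms that do not involve $\nu$,
\[
\Pi_T(\nu)=\int_0^T(\eta_tY^T_t-a\eta_t^2)\,dt .
\]
The map $\nu\mapsto\eta$ is a bijection of $L^2[0,T]$, and both it and its inverse preserve predictability and square integrability. Completing the square proves (i).

\textbf{Part (ii).} We have $F_t=e^{-\kappa t}F_0+\int_0^te^{-\kappa(t-u)}dZ_u$, so $\kappa F_t$ is bounded in $L^2$. The drift of $F$ is then bounded in $L^2$, and for deterministic $v$,
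\[
\Big(\E\big(\textstyle\int v\,dF\big)^2\Big)^{1/2}\le\mathrm{const}\cdot\big(\|v\|_{L^1}+\|v\|_{L^2}\big).
\]
The function $\rho(s)$ is proportional to $e^{\gamma s}(1+re^{-2\gamma s})$ for some $r\in(-1,1]$. It follows that, for $t\le T$ and $u\ge t$,
\[
\big|w(t,u)\mathbf 1_{u\le T}-e^{-\gamma(u-t)}\big|\le\mathrm{const}\cdot e^{-\gamma(T-t)}e^{-\gamma|T-u|}.
\]
Thus $Y^T_t$ is within $O(e^{-\gamma(T-t)})$, in $L^2$, of $Y^\infty_t=\int_t^\infty e^{-\gamma(u-t)}dF_u$. Integration by parts gives $Y_t=Y^\infty_t+\frac\kappa\gamma(F_t+Y^\infty_t)$, that is,
\[
Y^\infty_t=\frac{\gamma Y_t-\kappa F_t}{\gamma+\kappa}.
\]
By (i), $R^\mcH_T=\frac1{4a}\int_0^T\E\Var(Y^T_t\,|\,\mcH_t)\,dt$. Replacing $Y^T$ by $Y^\infty$, here or in the regret of \eqref{eq:rule}, changes the integral by $O(1)$. This proves (ii).

\textbf{Part (iii).} The processes $\hU$ and $U$ are square-integrable martingales in their respective filtrations, and differ by a continuous process of finite variation. They have the same quadratic variation, so $\E\hU_T^2=\E U_T^2$.

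Let $m_t=\E[g(\Theta_t)\,|\,\mcH_t]$ and $N_t=Z_t+m_t-m_0-\gamma\int_0^tm_u\,du$. Because $\mu-\gamma g=-Cg$, we have $N=M^g+U$ if $\mcH=\mcG$, and $N=\hM^g+\hU$ if $\mcH=\mcF$. In both cases $N$ is an $\mcH$--martingale, and
\[
Y_t-m_t=\int_t^\infty e^{-\gamma(u-t)}\,dN_u .
\]
The function $V(u)=\E N_u^2$ has bounded increments over unit intervals. Therefore
\begin{equation}\label{eq:innov}
\int_0^T\E\Var(Y_t\,|\,\mcH_t)\,dt=\int_0^T\!\!\int_t^\infty e^{-2\gamma(u-t)}\,dV(u)\,dt=\frac{V(T)}{2\gamma}+O(1).
\end{equation}
Finally, $\E[M^g_TU_T]=0$ because $U$ is centred given the path of $\Theta$. \qed

\section{Proof of Theorem~\ref{th:filter}}\label{app:filter}

In this appendix $g$ denotes an arbitrary vector. Invariance of $p$ gives $\sum_jq_{ij}=\sum_jq_{ji}$, and
\begin{equation}\label{eq:neg}
\|Cf\|_1=2\|(Cf)^+\|_1=2\|(Cf)^-\|_1 .
\end{equation}
For the indicator $\chi$ of a set $A$, it also gives
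\begin{equation}\label{eq:cut}
\|C\chi\|_1=D(\chi)=2\sum_{i\notin A,\,j\in A}q_{ij}.
\end{equation}

Call a symmetric positive semidefinite bilinear form $B$ on $\R^J$ \emph{controlled} if it has the following two properties.
\begin{enumerate}
\item[(B1)] $B(f,f)\le\|Cf\|_1$ for all $f\in[0,1]^J$.
\item[(B2)] If $g\in\R^J$, and $f^1,\dots,f^m\in[0,1]^J$ have disjoint supports with $m\le J$, then there are $w_b\ge0$ with $\sum_bw_b\le L_J$ such that
\[
B(g,f^b)^2\le w_b\,\|Cf^b\|_1\,B(g,g)\quad\text{for every }b.
\]
\end{enumerate}
We show that filters give controlled forms, and that controlled forms are bounded by $\Lambda_JD$.

\subsection{Filters Give Controlled Forms}

Bounding the movement of beliefs with a convex function is a familiar device in repeated games; see \citet{Ney13}. Here the drift of the chain replenishes the uncertainty that observation removes.

\begin{lemma}\label{lem:filter}
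The forms $B_T(f,g)=T^{-1}\E[\hM^f_T\hM^g_T]$ are bounded as $T\to\infty$, and each of their limit points is controlled.
\end{lemma}
\begin{proof}
Partition $[0,T]$ into equal intervals, and write $\Delta$ for the increment over an interval. The drift of $\pi_t(f)$ is bounded. Hence, as the mesh tends to zero,
\begin{equation}\label{eq:mesh}
\sum\E[\Delta\pi(f)\,\Delta\pi(g)]\longrightarrow\E[\hM^f_T\hM^g_T].
\end{equation}
Fix $f\in[0,1]^J$ and $\theta\in(0,1]$. For an interval $[s,t]$ of the partition, let $y=\pi_s(f)$, $y'=\pi_t(f)$ and $\bar y=\max(y,y')$. Taylor's formula for $\Phi(y)=y^{1+\theta}/(1+\theta)$ gives
\[
\tfrac\theta2\,\bar y^{\,\theta-1}(y'-y)^2\le\Phi(y')-\Phi(y)-y^\theta(y'-y),
\]
where the left side is read as zero if $\bar y=0$. Because $y^\theta\in[0,1]$ is $\mcF_s$--measurable,
\[
-\E[y^\theta(y'-y)]=-\E\Big[y^\theta\int_s^tCf(\Theta_u)\,du\Big]\le\int_s^t\E\,(Cf)^-(\Theta_u)\,du .
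\]
Summing over the partition and using \eqref{eq:neg}, we obtain
\begin{equation}\label{eq:weighted}
\theta\sum\E\big[\bar y^{\,\theta-1}(\Delta\pi(f))^2\big]\le T\|Cf\|_1+O(1),
\end{equation}
uniformly in the mesh. With $\theta=1$, this and \eqref{eq:mesh} give boundedness and (B1).

For (B2), take $\theta=1/\log(eJ)$, define $\bar y_b$ from $f^b$, and let
\[
V_b=\sum\E\big[\bar y_b^{\,1-\theta}(\Delta\pi(g))^2\big].
\]
By the Cauchy--Schwarz inequality and \eqref{eq:weighted},
\[
\Big(\sum\E[\Delta\pi(g)\,\Delta\pi(f^b)]\Big)^2\le\frac{V_b}\theta\,\big(T\|Cf^b\|_1+O(1)\big).
\]
The supports are disjoint, so $\sum_b\bar y_b\le2$. H\"older's inequality then gives $\sum_b\bar y_b^{\,1-\theta}\le2J^\theta\le2e$. Therefore
\[
\sum_bV_b/\theta\le L_J\sum\E(\Delta\pi(g))^2 .
\]
Let the mesh tend to zero and then let $T\to\infty$, passing to subsequences along which each $V_b/T$ converges. This yields (B2).
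\end{proof}

\subsection{A Bound on Crossing Rates}

The next lemma compares the capacity of a non-reversible chain with its Dirichlet form. Comparisons that use a sector condition in place of the number of states appear in \citet{GL14}. The two flows in the proof are the reactive currents of transition path theory \citep{MSV09}.

\begin{lemma}\label{lem:cap}
Partition the states into $A_0$, $A_1$ and $I$, with $A_0$ and $A_1$ nonempty. Let $h_i$ be the probability that the chain started at $i$ reaches $A_1$, and does so before reaching $A_0$. If $f=0$ on $A_0$ and $f=1$ on $A_1$, then
\[
\|Ch\|_1\le\tfrac12\,(|I|+2)\,D(f).
\]
If $f$ is also an indicator, then $\|Ch\|_1\le\|Cf\|_1$.
\end{lemma}
\begin{proof}
We have $Ch\ge0$ on $A_0$, $Ch=0$ on $I$ and $Ch\le0$ on $A_1$. By \eqref{eq:neg},
\[
c:=\tfrac12\|Ch\|_1=\sum_{i\in A_0}\sum_jq_{ij}h_j=\sum_{i\in A_1}\sum_jq_{ij}(1-h_j).
\]
Let $h^*_i$ be the probability of reaching $A_0$ before $A_1$ for the chain that jumps from $i$ to $j$ at rate $q_{ji}$. Then $h^*=1$ on $A_0$, $h^*=0$ on $A_1$, and $\sum_jq_{ji}(h^*_j-h^*_i)=0$ for $i\in I$. Define
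\[
x_{ij}=h^*_i\,q_{ij}\,h_j,\qquad x'_{ij}=(1-h^*_i)\,q_{ij}\,(1-h_j).
\]
At $i\in I$, the inflow and the outflow of $x$ both equal $h^*_ih_i\sum_jq_{ij}$. Nothing enters $A_0$ or leaves $A_1$. So $x$ is a flow of value $c$ from $A_0$ to $A_1$. In the same way, $x'$ is a flow of value $c$ from $A_1$ to $A_0$. As $x\le q$, the last claim follows from \eqref{eq:cut}.

Remove cycles to obtain flows $z\le x$ and $z'\le x'$, each a sum of self-avoiding paths of total weight $c$. Each sends at most $c$ out of any state. Summing the increments of $f$ along these paths gives
\begin{equation}\label{eq:2c}
2c\le\sum_{i,j}(z_{ij}+z'_{ij})\,|f_j-f_i| .
\end{equation}
Put $d_{ij}=q_{ij}(f_j-f_i)^2$ and $d_i=\sum_jd_{ij}$. By two applications of the Cauchy--Schwarz inequality, a state $i\in I$ contributes to \eqref{eq:2c} at most
\[
\Big(c\,h^*_i\sum_jd_{ij}h_j\Big)^{1/2}+\Big(c\,(1-h^*_i)\sum_jd_{ij}(1-h_j)\Big)^{1/2}\le\sqrt{c\,d_i}.
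\]
Only $z$ leaves the states of $A_0$, and it does so with total weight $c$. Together these states contribute at most $(c\sum_{i\in A_0}d_i)^{1/2}$, and the same holds for $A_1$. Adding the $|I|+2$ terms gives $2c\le\sqrt{c\,(|I|+2)\,D(f)}$, as required.
\end{proof}

\subsection{Bounding Controlled Forms}

\begin{lemma}\label{lem:form}
If $B$ is controlled, then $B(g,g)\le\Lambda_JD(g)$ for all $g\in\R^J$.
\end{lemma}
\begin{proof}
By (B1), constants lie in the kernel of $B$. By continuity and relabelling, we may assume that $g_1<\dots<g_J$ and $B(g,g)>0$. Define the linear functional $\zeta(f)=B(g,f)/\sqrt{B(g,g)}$. Then $\zeta(g)=\sqrt{B(g,g)}$, and (B1) gives
\begin{equation}\label{eq:zeta}
|\zeta(f)|\le\|Cf\|_1^{1/2}\qquad\text{for }f\in[0,1]^J.
\end{equation}

For $1\le k<J$, let $\delta_k=g_{k+1}-g_k$, and let $\chi^k$ be the indicator of $\{i>k\}$. For a set $\Gamma$ of such indices, put $g^\Gamma=\sum_{k\in\Gamma}\delta_k\chi^k$. Along any transition, no two of the $\chi^k$ have increments of opposite signs. Hence $\Gamma\mapsto D(g^\Gamma)$ is superadditive. With \eqref{eq:cut}, this implies
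\begin{equation}\label{eq:levels}
\sum_{k\in\Gamma}\delta_k\|C\chi^k\|_1^{1/2}\le\sqrt{|\Gamma|\,D(g^\Gamma)}.
\end{equation}
Taking all indices in \eqref{eq:levels} and using \eqref{eq:zeta} gives $B(g,g)\le(J-1)D(g)$.

For the second bound, fix $n$. Split $\{1,\dots,J-1\}$ into $m=\lceil(J-1)/n\rceil$ intervals $\Gamma_b$ of lengths $n_b\le n$. Consider one of them, $\Gamma_b=\{l,\dots,r-1\}$. Let $h$ be as in Lemma~\ref{lem:cap} with $A_0=\{i\le l\}$, $A_1=\{i\ge r\}$ and $I_b=\{l+1,\dots,r-1\}$. The sets $I_b$ are disjoint, and $|I_b|=n_b-1$. Write
\[
g^{\Gamma_b}=(g_r-g_l)\,h+\sum_{k\in\Gamma_b}\delta_ku^k,\qquad u^k=\chi^k-h .
\]
By \eqref{eq:zeta}, and Lemma~\ref{lem:cap} with $f=g^{\Gamma_b}/(g_r-g_l)$,
\begin{equation}\label{eq:mainterm}
(g_r-g_l)\,|\zeta(h)|\le\sqrt{\tfrac12(n_b+1)\,D(g^{\Gamma_b})}.
\end{equation}

The positive and negative parts $(u^k)^\pm$ lie in $[0,1]^J$ and are supported in $I_b$. For any vector $u$, we have $(Cu^+)_i\ge(Cu)_i$ if $u_i>0$, and $(Cu^+)_i\ge0$ otherwise. So $\|Cu^+\|_1\le\|Cu\|_1$ by \eqref{eq:neg}. Together with the last claim of Lemma~\ref{lem:cap}, this gives
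\[
\|C(u^k)^\pm\|_1\le\|C\chi^k\|_1+\|Ch\|_1\le2\|C\chi^k\|_1 .
\]
Let $s_b\ge0$ be the least constant such that $|\zeta(f)|\le s_b\|Cf\|_1^{1/2}$ for all $f=(u^k)^\pm$ with $k\in\Gamma_b$. It is finite by \eqref{eq:zeta}. In each block with $s_b>0$, choose one of these functions for which equality holds with $\|Cf\|_1>0$. Applying (B2) to the chosen functions gives $\sum_bs_b^2\le L_J$. By \eqref{eq:levels},
\begin{equation}\label{eq:remainder}
\sum_{k\in\Gamma_b}\delta_k|\zeta(u^k)|\le2\sqrt2\,s_b\sum_{k\in\Gamma_b}\delta_k\|C\chi^k\|_1^{1/2}\le s_b\sqrt{8n\,D(g^{\Gamma_b})}.
\end{equation}
Now sum \eqref{eq:mainterm} and \eqref{eq:remainder} over $b$. Since $\sum_bD(g^{\Gamma_b})\le D(g)$, the Cauchy--Schwarz inequality yields
\[
\sqrt{B(g,g)}\le\Big(\sqrt{\tfrac12(J-1+m)}+\sqrt{8nL_J}\Big)\sqrt{D(g)} .
\]
Finally, $J-1+m\le J(1+1/n)$.
\end{proof}

Theorem~\ref{th:filter} follows by applying Lemma~\ref{lem:form} to every limit point in Lemma~\ref{lem:filter}. \qed

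\section{Proofs of Theorems~\ref{th:rev} and~\ref{th:factors}}\label{app:MA}

\textbf{Regret of the moving average.} The difference $Y_t-P_t$ is the sum of a functional of $\Theta$, an integral against the future of $U$, and an integral against its past. These three terms are orthogonal. As in \eqref{eq:innov}, each noise term contributes $\E U_T^2/(2\gamma)+O(1)$ to $\int_0^T\E(Y_t-P_t)^2dt$.

The second moment of the remaining term converges exponentially fast to its stationary value $E$. To compute $E$, we take $\Theta$ to be the two-sided stationary chain with law $p$. Then
\[
E=\E(\xi^+-\xi^-)^2,\qquad\xi^\pm=\int_0^\infty e^{-\gamma u}\mu(\Theta_{\pm u})\,du .
\]
Proposition~\ref{prop:reduce}(ii) gives
\begin{equation}\label{eq:RMA}
R_T(\nu^{\mathrm{MA}})=\frac K{2\gamma}\big(2\gamma E\,T+2\,\E U_T^2\big)+O(1).
\end{equation}
We also have $\xi^+=g(\Theta_0)+\int_0^\infty e^{-\gamma u}dM^g_u$, so $\E\Var(\xi^+\,|\,\Theta_0)=D(g)/(2\gamma)$.

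\textbf{Reversible chains.} Given $\Theta_0$, the variables $\xi^+$ and $\xi^-$ are independent and identically distributed. Hence $2\gamma E=2D(g)$, and \eqref{eq:RMA} equals $2R^\mcG_T+O(1)$ by \eqref{eq:RG}.

For the lower bound, take $n=1$ and $x=1$ in Proposition~\ref{prop:many}. The bound there equals $2$, and the latent process is a product of reversible two-state chains. This proves Theorem~\ref{th:rev}.

\textbf{One general factor.} Let $\tau$ be an independent exponential time with rate $\gamma$. Write $\Delta f=f(\Theta_\tau)-f(\Theta_0)$, and define $B(f,f')=\gamma\,\E[\Delta f\,\Delta f']$. We check that $B$ is controlled. For $f\in[0,1]^J$, stationarity and Dynkin's formula give
\[
B(f,f)=-2\gamma\,\E[f(\Theta_0)\,\Delta f]=-2\,\E[f(\Theta_0)\,Cf(\Theta_\tau)]\le\|Cf\|_1,
\]
which is (B1). If the $f^b$ have disjoint supports, at most two of the $\Delta f^b$ are nonzero. Property (B2) then follows, with $2\le L_J$ as the bound on the sum of weights, from
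\[
B(f,f^b)^2\le\gamma\,\E\big[(\Delta f)^2\,\mathbf 1_{\Delta f^b\ne0}\big]\,\|Cf^b\|_1\qquad(f\in\R^J).
\]
By Lemma~\ref{lem:form}, $B(g,g)\le\Lambda_JD(g)$. This is a non-reversible counterpart of the Markov type inequality of \citet{Bal92} for the real line.

Let $\bar g=\gamma\int_0^\infty e^{-\gamma u}g(\Theta_{-u})\,du$ and $r(u)=\E[g(\Theta_0)g(\Theta_u)]$. If $\tau'$ is an independent copy of $\tau$, then $|\tau-\tau'|$ has the same law as $\tau$. Therefore
\[
\E(g(\Theta_0)-\bar g)^2=r(0)-2\,\E r(\tau)+\E r(|\tau-\tau'|)=\frac{B(g,g)}{2\gamma}\le\frac{\Lambda_JD(g)}{2\gamma}.
\]
Using $\mu=\gamma g-Cg$ and integrating by parts,
\[
g(\Theta_0)-\xi^-=2\big(g(\Theta_0)-\bar g\big)-\int_{-\infty}^0e^{\gamma u}\,dM^g_u .
\]
The last integral has second moment $D(g)/(2\gamma)$. Since $\xi^+-g(\Theta_0)$ is orthogonal to the past, we conclude that
\begin{equation}\label{eq:onefactor}
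2\gamma E\le\Big(1+\big(2\sqrt{\Lambda_J}+1\big)^2\Big)D(g).
\end{equation}

\textbf{Several factors.} The differences $\xi^+-\xi^-$ of distinct factors are independent and centred, so $E$ is additive over factors. So is $D(g)$, because $g$ is a sum over factors and they never jump together. Thus \eqref{eq:onefactor} holds for the whole model. Its constant is at least $2$, so \eqref{eq:RMA} and \eqref{eq:RG} give the upper bound in Theorem~\ref{th:factors}.

For the lower bound, take $n=\lfloor J/2\rfloor$ and let $x\downarrow0$ in Proposition~\ref{prop:many}. The regret ratio is at least $(\sqrt n+\sqrt{n-1})^2\ge4n-3\ge2J-5$. \qed

\section{Proofs Related to the Examples}\label{app:ex}

In an affine model, Proposition~\ref{prop:reduce}(ii) and the law of total variance give
\begin{equation}\label{eq:gap}
R^\mcF_T=R^\mcG_T+K\int_0^T\E\Var\big(g(\Theta_t)\,|\,\mcF_t\big)\,dt+O(1).
\end{equation}

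\subsection{Proof of Proposition~\ref{prop:warning}}

If $r_i$ is the exit rate of state $i$, then $(\gamma+r_i)g_i=\mu_i+r_ig_{i+1}$. Solving at $\varepsilon=0$ gives
\[
g_i=\frac in+O(\varepsilon)\quad(0\le i<n),\qquad g_{n+i}=1-\frac i{n'}+O(\varepsilon)\quad(0\le i<n').
\]
Every edge of the cycle carries the same flux $q=p_ir_i=\frac\varepsilon2(1+O(\varepsilon))$. Let $f=g-\mu/\gamma$. Then
\begin{align*}
D(g)&=q\Big(\frac1n+\frac1{n'}\Big)+O(\varepsilon^2),\\
\sum_ip_if_i^2&=\frac q\gamma\Big(\sum_{i<n}\frac i{n^2}+\sum_{i<n'}\frac i{n'^2}\Big)+O(\varepsilon^2)=\frac q{2\gamma}\Big(2-\frac1n-\frac1{n'}\Big)+O(\varepsilon^2).
\end{align*}

Let $\mcH\supseteq\mcF$ be generated by $\mu(\Theta)$ and $W$. The sojourns of $\mu(\Theta)$ are independent. Each consists of an exponential rest with rate $\varepsilon$, followed by an independent warning period $\tau$. The latter is a finite, possibly empty, sum of exponential times whose rates do not depend on $\varepsilon$.

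Suppose that the current sojourn has age $s$. A sojourn lasts beyond $s$ with probability at least $e^{-\varepsilon s}$. It is in its warning period at age $s$ with probability at most $e^{-\varepsilon s}\,\E[e^{\varepsilon\tau}-1]$. Given $\mcH_t$, the probability of a warning state is therefore $O(\varepsilon)$, uniformly in $t$ and in the history. As $f=O(\varepsilon)$ on the resting states, we get $\E[f(\Theta_t)\,|\,\mcH_t]=O(\varepsilon)$. Hence
\[
\E\Var\big(g(\Theta_t)\,|\,\mcF_t\big)\ge\E\Var\big(f(\Theta_t)\,|\,\mcH_t\big)=\E f(\Theta_t)^2-O(\varepsilon^2).
\]
By \eqref{eq:RG} and \eqref{eq:gap},
\[
\lim_{T\to\infty}\frac{R^\mcG_T}T=\frac{Kq}{2\gamma}\Big(\frac1n+\frac1{n'}+O(\varepsilon)\Big),\qquad\liminf_{T\to\infty}\frac{R^\mcF_T}T\ge\frac{Kq}{2\gamma}\big(2-O(\varepsilon)\big).
\]
The ratio of the right-hand sides tends to $2nn'/J$. \qed

\subsection{Proof of Proposition~\ref{prop:many}}

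Here $C$, $p$, $\mu$, $g$ and $D$ refer to a single factor. Let $\mathbf e_i$ be the unit vectors, and put
\[
X^m_t=m^{-1/2}\sum_{l=1}^m(\mathbf e_{\Theta^l_t}-p).
\]
This is a stationary Markov process. We have $dF_t=\mu\cdot X^m_t\,dt+\sigma\,dW_t$, and the informed forecast is $g\cdot X^m_t$. By \eqref{eq:RG}, for every $m$,
\begin{equation}\label{eq:RGm}
R^\mcG_T/T\longrightarrow K\,(D(g)+\sigma^2)/(2\gamma).
\end{equation}

\textbf{Passing to the Gaussian limit.} Fix $\tau>0$. Let $v_m(z)$ be the least mean-square error in estimating $g\cdot X^m_\tau$ from prices on $[0,\tau]$, given $X^m_0=z$. Revealing $\mcG_{t-\tau}$ can only help the learner. So, for $t\ge\tau$,
\begin{equation}\label{eq:window}
\E\Var(g\cdot X^m_t\,|\,\mcF_t)\ge\E\,v_m(X^m_0).
\end{equation}

Suppose that $z_m\to z$. By the central limit theorem for density dependent chains \citep[Chapter 11, Theorem 2.3]{EK86}, the process $X^m$ started at $z_m$ converges in law to the solution of
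\[
dX_t=C^{\mathsf T}X_t\,dt+dV_t,\qquad X_0=z,
\]
where $V$ is a Brownian motion with $\Var(f\cdot V_t)=tD(f)$. Let $v(\tau)$ be the conditional variance of $g\cdot X_\tau$ given prices on $[0,\tau]$ in this Gaussian model. It is deterministic and does not depend on $z$.

We claim that $\liminf_mv_m(z_m)\ge v(\tau)$. Couple the processes, independently of $W$, so that $X^m\to X$ uniformly on $[0,\tau]$ almost surely. Let $F^m$ and $F^\infty$ be the corresponding prices. Given $(X^m,X)$, they are Brownian motions whose drifts differ by an amount tending to zero in $L^2[0,\tau]$. By the Cameron--Martin formula, the total variation distance between the laws of $(X^m,X,F^m)$ and $(X^m,X,F^\infty)$ tends to zero. Hence, for any estimators $\varphi_m$ and any $A>0$,
\begin{align*}
\E\big(g\cdot X^m_\tau-\varphi_m(F^m)\big)^2&\ge\E\big[A\wedge\big(g\cdot X_\tau-\varphi_m(F^\infty)\big)^2\big]-o(1)\\
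&\ge\E\big[A\wedge v(\tau)\xi^2\big]-o(1),
\end{align*}
where $\xi$ is standard normal. The last step holds because, among intervals of a given length, a normal law gives most mass to the one centred at its mean. Letting $A\to\infty$ proves the claim.

Since $X^m_0$ converges in law, Skorokhod's representation and Fatou's lemma now give $\liminf_m\E\,v_m(X^m_0)\ge v(\tau)$.

\textbf{The Gaussian error.} The process $X$ takes values in the vectors with zero sum. On this space $C^{\mathsf T}$ is stable, because the chain is irreducible. The Kalman--Bucy error covariance therefore has the same limit from every initial covariance \citep[see][]{KSH00}. So $v(\tau)$ converges to $v(\infty)$, the error in the stationary Gaussian model given the whole past of the price increments.

Those increments have the rational spectral density
\[
\Sigma(\omega)=\sigma^2+\int_\R e^{-\ii\omega t}\,\mathrm{Cov}\big(\mu(\Theta^1_0),\mu(\Theta^1_{|t|})\big)\,dt .
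\]
Write $\Sigma(\omega)=|\Psi(\ii\omega)|^2$, where $\Psi$ is real and rational with no zeros or poles in the closed right half-plane. Then $\Psi$ is the transfer function from the innovation Brownian motion $\widehat W$ to the price increments. The unpredictable part of $Y_0$ is thus $\Psi(\gamma)\int_0^\infty e^{-\gamma u}d\widehat W_u$. Taking its variance, and applying Poisson's formula to $\log|\Psi|$, we find
\[
D(g)+\sigma^2+2\gamma\,v(\infty)=\Psi(\gamma)^2=\exp\Big(\frac1\pi\int_\R\frac{\gamma\log\Sigma(\omega)}{\gamma^2+\omega^2}\,d\omega\Big)=:\mathfrak G(\Sigma).
\]
Combining this with \eqref{eq:gap}, \eqref{eq:RGm} and \eqref{eq:window} gives
\begin{equation}\label{eq:GM}
\liminf_{m\to\infty}\ \liminf_{T\to\infty}\frac{R^\mcF_T}{R^\mcG_T}\ge\frac{\mathfrak G(\Sigma)}{D(g)+\sigma^2}.
\end{equation}

\textbf{Computing the spectrum.} For $\omega\ne0$, let $G=(\ii\omega-C)^{-1}(\mu-p\cdot\mu)$. In the inner product of $L^2(p)$,
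\[
\Sigma(\omega)-\sigma^2=2\,\mathrm{Re}\,\langle(\ii\omega-C)G,G\rangle=D(G).
\]
Up to an additive constant, $G=g+(\gamma-\ii\omega)H$ with $H=(\ii\omega-C)^{-1}g$. If $r_j$ is the exit rate of state $j$, then $(\ii\omega+r_j)H_j=g_j+r_jH_{j+1}$.

Divide the equations with $r_j=\lambda$ by $\lambda$, and let $\lambda\to\infty$. The system converges to the nonsingular system
\[
H_j=H_{j+1}\ \ (j\ne0,n),\qquad(\ii\omega+\varepsilon)H_0=\varepsilon H_n,\qquad(\ii\omega+\varepsilon)H_n=1+\varepsilon H_0,
\]
whose solution has $H_n-H_0=1/(\ii\omega+2\varepsilon)$. The flux on each edge tends to $\varepsilon/2$. Therefore $D(g)\to\varepsilon/n$, and
\[
D(G)\longrightarrow\varepsilon\left(\Big|\frac1n+\frac{\gamma-\ii\omega}{\ii\omega+2\varepsilon}\Big|^2+\frac{n-1}{n^2}\right).
\]
Letting $\varepsilon\downarrow0$ next, we obtain
\[
\frac n\varepsilon\big(D(g)+\sigma^2\big)\longrightarrow1+x,\qquad\frac n\varepsilon\,\Sigma(\omega)\longrightarrow\frac{n\gamma^2}{\omega^2}+n-1+x .
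\]
Because $n\Sigma/\varepsilon\ge x>0$, Fatou's lemma applies to its logarithm in both limits. The functional $\mathfrak G$ is multiplicative, and $\mathfrak G(\omega^2+s^2)=(\gamma+s)^2$ for $s\ge0$. Hence
\[
\mathfrak G\Big(\frac{n\gamma^2}{\omega^2}+n-1+x\Big)=\big(\sqrt n+\sqrt{n-1+x}\big)^2 .
\]
Substituting into \eqref{eq:GM} completes the proof. \qed

\subsection{Proof of Proposition~\ref{prop:time}}

The drift is bounded, so the proofs of Proposition~\ref{prop:reduce}(i) and (ii) apply unchanged, with $\kappa=0$ and $Z=F$. The informed forecast is $G_t\Theta_t$, where
\[
G_t=\int_t^\infty e^{-(\gamma+2/\ell)(u-t)}\psi(u)\,du .
\]
We have $0\le G_t\le1/\gamma$, and the integral of $G$ over one period is at most $1/\gamma$. The martingale $N$ in \eqref{eq:innov}, formed with $m_t=G_t\Theta_t$, has variance rate $\ell^{-2}+4G_t^2/\ell$. Thus
\[
\limsup_{T\to\infty}\frac{R^\mcG_T}T\le\frac K{2\gamma}\cdot\frac{1+4\gamma^{-2}}{\ell^2}.
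\]

Now let $t\in[j\ell-1,j\ell]$ with $j\ge1$. Prices up to $t$ depend on $\Theta$ only through its path up to time $(j-1)\ell+1$, which is at most $t-\ell/2$. Hence $\E\Var(\Theta_t\,|\,\mcF_t)\ge1-e^{-2}$. Also $G_t\ge e^{-2(\gamma+1)}$. Since $\E\Var(Y_t\,|\,\mcF_t)\ge G_t^2\,\E\Var(\Theta_t\,|\,\mcF_t)$, it follows that
\[
\liminf_{T\to\infty}\frac{R^\mcF_T}T\ge\frac{K(1-e^{-2})\,e^{-4(\gamma+1)}}\ell .
\]
Dividing the two bounds proves the claim. \qed

\end{document}
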